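# A Scaling Proof of the Sum Rate Reformulation for Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng and Tan showed that weighted sum rate maximization under linear power and interference temperature constraints can be recast as a problem with a linear objective in the rates. We prove this reformulation theorem, including the recovery of an optimal power, by one cancellation and one rescaling. The proof uses no matrix inverse, series, eigenvalue or fixed point, and needs no irreducibility. As in the original model, the rate variables are nonnegative and the interference variables are positive; we show that neither condition can be dropped. Adding only the existence of Perron vectors, we then establish their convex relaxation and its exactness when the quasi-inverses are irreducible and nonnegative. Their separate convergence theorem for branch-and-bound fails as printed. We give a two-user counterexample and a standard replacement for that algorithm.**

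***Index Terms*—Sum rate maximization, power control, cognitive radio networks, nonnegative matrices.**

## I. Introduction

Users of a cognitive radio network must respect limits both on the power they transmit and on the interference they cause. Choosing the powers to maximize a weighted sum of rates is NP-hard in general [2], so it is useful to rewrite the problem in a form that exposes its tractable cases. The main theorem of Zheng and Tan [1, Theorem 1] provides such a form, in which the objective is linear and each constraint is described by a nonnegative matrix. Their convex special case, relaxation and algorithms are all built on it, and the special case remains in use [3].

The proof in [1, Appendix A] treats the two kinds of constraints separately, using a Neumann series and a matrix factorization for the interference constraints. It shows that feasible powers give feasible points of the new problem. It does not address the converse, that the new problem admits no better points.

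The converse can be derived from spectral descriptions of the signal-to-interference-and-noise ratio (SINR) region. The authors in [4]–[6] gave such descriptions through rank-one perturbations of the interference matrix, which also occur in the affine eigenvalue problem of [7]. For example, the proof of [5, Theorem 2.3], for an individual power constraint, combines a Neumann series, the Perron-Frobenius theorem, a determinant identity and a limiting argument. The closest work to ours is [8]. Its authors introduced the homogeneous map $\mathbf p\mapsto\mathbf F\mathbf p+\|\mathbf p\|\mathbf v$, within a more general model, and described the rate region through a nonlinear spectral radius; see also [9].

Our observation is that the constraints in [1] reduce to a single inequality for this map, and that a solution of the inequality, once rescaled, already gives a feasible power with rates at least as large. There is thus no need to solve for the power that produces the given rates exactly, which is where the spectral tools enter. The rescaling is in the spirit of the Charnes-Cooper transformation [10].

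The contributions are the following:

1) We prove both directions of [1, Theorem 1] in a few lines, without invoking spectral theory or any result on power control.
2) We deduce the validity of the relaxation in [1], and its exactness under the quasi-inverse assumption [1, Corollary 1].
3) We show that the algorithmic statement [1, Theorem 2] is false as printed, and recall a standard algorithm that has the intended guarantee.

Section II gives the model and Section III the main theorem. Sections IV and V treat the relaxation and the algorithm, Section VI contains the examples, and Section VII concludes. The remaining proofs are in the Appendix. The proof of the main theorem is Appendix A and depends only on Sections II and III.

Inequalities, minima and exponentials of vectors are taken entrywise, as are inequalities between matrices. We write $\mathbf 1$ for the all-ones vector, $\mathbf I$ for the identity matrix and $\rho(\cdot)$ for the spectral radius. Logarithms are natural.

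## II. System Model

There are $L$ users with transmit powers $\mathbf p\ge\mathbf 0$. Let $\mathbf F\ge\mathbf 0$ be the $L\times L$ matrix of normalized cross gains and $\mathbf v>\mathbf 0$ the normalized noise vector. The interference temperature is $\mathbf F\mathbf p+\mathbf v$, and the SINR and rate of user $l$ are

$$\mathsf{SINR}_l(\mathbf p)=\frac{p_l}{(\mathbf F\mathbf p+\mathbf v)_l},\qquad R_l(\mathbf p)=\log\big(1+\mathsf{SINR}_l(\mathbf p)\big).\tag{1}$$

In [1], $\mathbf F$ is also irreducible with zero diagonal. We need neither property.

A power $\mathbf p\ge\mathbf 0$ is *feasible* if

$$\mathbf a_k^\top\mathbf p\le\bar p_k\quad(k=1,\dots,K),\qquad \mathbf b_m^\top(\mathbf F\mathbf p+\mathbf v)\le\bar q_m\quad(m=1,\dots,M).\tag{2}$$

Here $\mathbf a_k,\mathbf b_m\ge\mathbf 0$, $\bar p_k>0$ and $\bar q_m>\mathbf b_m^\top\mathbf v$. The strict inequalities are needed for the matrices of [1] to be defined. Put

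$$\mathbf c_k=\frac{\mathbf a_k}{\bar p_k},\qquad \mathbf c_{K+m}=\frac{\mathbf F^\top\mathbf b_m}{\bar q_m-\mathbf b_m^\top\mathbf v}.\tag{3}$$

These vectors are nonnegative, and (2) says exactly that

$$N(\mathbf p):=\max_{1\le j\le K+M}\mathbf c_j^\top\mathbf p\le1.\tag{4}$$

We assume that every user's power is limited by some constraint, i.e., $N(\mathbf p)>0$ for all nonzero $\mathbf p\ge\mathbf 0$. This holds for the positive weights and for the individual power constraints of [1]. Remark 2 treats the remaining case.

## III. Problem Statement and Reformulation

Given weights $\mathbf w>\mathbf 0$ with $\mathbf 1^\top\mathbf w=1$, the sum rate problem [1, (11)] is

$$\begin{array}{ll}\text{maximize}&\mathbf w^\top\mathbf R(\mathbf p)\\ \text{subject to}&N(\mathbf p)\le1,\\ \text{variables:}&\mathbf p\ge\mathbf 0.\end{array}\tag{5}$$

Its feasible set is compact, so the optimal value is attained. This value is positive and equals the maximum of $\mathbf w^\top\mathbf r$ over the rate region

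$$\mathcal R=\{\mathbf r:\ \mathbf 0\le\mathbf r\le\mathbf R(\mathbf p)\text{ for some feasible }\mathbf p\}.$$

The reformulation in [1] uses the two families of matrices

$$\mathbf B_k=\mathbf F+\frac{\mathbf v\mathbf a_k^\top}{\bar p_k},\qquad \mathbf D_m=\Big(\mathbf I+\frac{\mathbf v\mathbf b_m^\top}{\bar q_m-\mathbf b_m^\top\mathbf v}\Big)\mathbf F.$$

By (3), they form a single family: $\mathbf B_k=\mathbf C_k$ and $\mathbf D_m=\mathbf C_{K+m}$, where

$$\mathbf C_j=\mathbf F+\mathbf v\mathbf c_j^\top.\tag{6}$$

The reformulated problem [1, (14)] is therefore

$$\begin{array}{ll}\text{maximize}&\mathbf w^\top\mathbf r\\ \text{subject to}&\mathbf C_j\operatorname{diag}(e^{\mathbf r})\mathbf q\le(\mathbf I+\mathbf C_j)\mathbf q,\quad j=1,\dots,K+M,\\ \text{variables:}&\mathbf r\ge\mathbf 0,\ \mathbf q>\mathbf 0.\end{array}\tag{7}$$

*Theorem 1 (cf. [1, Theorem 1]):* In the model of Section II, $\mathbf r\in\mathcal R$ if and only if $(\mathbf r,\mathbf q)$ is feasible for (7) for some $\mathbf q$. Hence (5) and (7) have the same optimal value.

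Moreover, let $(\mathbf r^\star,\mathbf q^\star)$ solve (7), and put $\mathbf p^\star=\operatorname{diag}(e^{\mathbf r^\star}-\mathbf 1)\mathbf q^\star$. Then $\mathbf p^\star/N(\mathbf p^\star)$ solves (5). If $\mathbf q^\star=\mathbf F\mathbf p^\star+\mathbf v$, as in [1], then $\mathbf p^\star$ itself solves (5), and every solution of (5) arises in this way.

*Remark 1:* The conditions $\mathbf r\ge\mathbf 0$ and $\mathbf q>\mathbf 0$ are not displayed in [1, (14)], but are implicit in the definitions of rate and interference temperature [1, (4), (5)]. Section VI-A shows that both are necessary. Some normalization is also necessary to recover the power, because (7) is unchanged when $\mathbf q$ is multiplied by a positive number.

## IV. Convex Relaxation and Its Exactness

For nonnegative matrices $\mathbf A_1,\dots,\mathbf A_{K+M}$, consider

$$\begin{array}{ll}\text{maximize}&\mathbf w^\top\mathbf r\\ \text{subject to}&\rho\big(\mathbf A_j\operatorname{diag}(e^{\mathbf r})\big)\le1,\quad j=1,\dots,K+M,\\ \text{variables:}&\mathbf r\ge\mathbf 0.\end{array}\tag{8}$$

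This problem is convex, since for $\mathbf A\ge\mathbf 0$ the function $\mathbf r\mapsto\rho(\mathbf A\operatorname{diag}(e^{\mathbf r}))$ is log-convex or identically zero [11].

*Assumption 1 ([1]):* For every $j$, the quasi-inverse $\widetilde{\mathbf C}_j=(\mathbf I+\mathbf C_j)^{-1}\mathbf C_j$ exists and is irreducible and nonnegative.

*Corollary 1:*

(a) If $\mathbf A_j\ge\mathbf 0$ and $(\mathbf I+\mathbf C_j)\mathbf A_j\le\mathbf C_j$ for all $j$, then the feasible set of (8) contains $\mathcal R$.

(b) If Assumption 1 holds and $\mathbf A_j=\widetilde{\mathbf C}_j$ for all $j$, then the feasible set of (8) equals $\mathcal R$.

Part (b) gives [1, Corollary 1]. Part (a) covers the relaxation [1, (26)], whose matrices $\mathbf A_j\ge\mathbf 0$ satisfy $(\mathbf I+\mathbf C_j+\operatorname{diag}(\boldsymbol\varepsilon))\mathbf A_j=\mathbf C_j-\mathbf X_j$ with $\boldsymbol\varepsilon\ge\mathbf 0$ and $\mathbf X_j\ge\mathbf 0$. The argument in [1, (37)] multiplies a vector inequality by $(\mathbf I+\mathbf C_j)^{-1}$, which can have negative entries. The proof in Appendix B avoids that step.

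## V. Global Optimization Algorithm

Algorithm 3 of [1] maintains a list of boxes of rates. On each box it solves a linear program (LP) whose other constraints are fixed. It selects a box of largest LP value, with maximizer $\acute{\mathbf r}$. Its iterate is the rate vector $\mathbf R(\mathbf p)$ at a solution of

$$\max_{\mathbf p\text{ feasible}}\ \min_l\ R_l(\mathbf p)/\acute r_l.\tag{9}$$

Unless it stops, it then splits the selected box and retains both parts. Theorem 2 of [1] asserts that the iterates converge to an $\epsilon$-optimal solution. However, splitting a box never removes the maximizer of the LP.

*Proposition 1:* There is a two-user instance satisfying Assumption 1 on which these iterates, with all subproblems solved exactly, are constant and fall short of the optimal value by more than $0.01$.

The instance is verified in Section VI-B. The usual remedy, found for example in [12], is to test whether the lower corner $\underline{\mathbf r}$ of a box lies in $\mathcal R$. This is the linear feasibility problem

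$$\mathbf p\ge\operatorname{diag}(e^{\underline{\mathbf r}}-\mathbf 1)(\mathbf F\mathbf p+\mathbf v),\qquad\mathbf p\ge\mathbf 0,\qquad N(\mathbf p)\le1.$$

For a box $\mathcal B=[\underline{\mathbf r},\overline{\mathbf r}]$, let $u(\mathcal B)\le\mathbf w^\top\overline{\mathbf r}$ be any upper bound for $\mathbf w^\top\mathbf r$ on $\mathcal B\cap\mathcal R$.

*Algorithm 1 (Standard Branch-and-Bound):* Start with one box that has lower corner $\mathbf 0$ and contains $\mathcal R$.

1) Select a listed box $\mathcal B=[\underline{\mathbf r},\overline{\mathbf r}]$ with the largest $u(\mathcal B)$.
2) If $u(\mathcal B)-\mathbf w^\top\underline{\mathbf r}\le\epsilon$, return $\underline{\mathbf r}$.
3) Otherwise bisect a longest edge of $\mathcal B$, replace $\mathcal B$ by those halves whose lower corners lie in $\mathcal R$, and go to Step 1.

*Proposition 2 (cf. [12]):* For every $\epsilon>0$, Algorithm 1 stops and returns a point of $\mathcal R$ whose weighted sum rate is within $\epsilon$ of the optimal value of (5) and (7).

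## VI. Numerical Examples

Both examples use $L=2$, $K=M=1$ and

$$\mathbf F=\begin{bmatrix}0&1/4\\1/4&0\end{bmatrix},\quad \mathbf v=\mathbf a_1=\mathbf b_1=\mathbf 1,\quad\bar p_1=1,\quad\bar q_1=\tfrac94,\quad\mathbf w=\big(\tfrac34,\tfrac14\big)^\top.$$

Then $\mathbf c_1=\mathbf c_2=\mathbf 1$ and $N(\mathbf p)=p_1+p_2$. Assumption 1 holds, since

$$\mathbf C_j=\begin{bmatrix}1&5/4\\5/4&1\end{bmatrix},\qquad\widetilde{\mathbf C}_j=\frac1{39}\begin{bmatrix}7&20\\20&7\end{bmatrix},\qquad j=1,2.$$

No feasible power gives a rate above $\log2$, and $\mathbf p=(1,0)^\top$ is feasible. The optimal value of (5) thus lies between $\frac34\log2>0.519$ and $\log2$.

### A. Necessity of the Sign Conditions

If $\mathbf q$ may have a zero entry, then $\mathbf q=(1,0)^\top$ and $\mathbf r=(0,t)^\top$ satisfy the matrix inequalities in (7) for every $t\ge0$. The objective is then unbounded.

If $\mathbf r$ may have a negative entry, then $\mathbf q=(1,2)^\top$ and $e^{\mathbf r}=(11/3,1/3)^\top$ satisfy them, both sides being $(9/2,21/4)^\top$. The objective is $\frac14\log(1331/81)>\log2$.

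### B. Verification of Proposition 1

Since Assumption 1 holds, the relaxation matrices of [1], with $\boldsymbol\varepsilon=\mathbf 0$, are the $\widetilde{\mathbf C}_j$. They have spectral radius $9/13$, with left and right Perron vectors proportional to $\mathbf 1$. The LP [1, (27)] therefore maximizes $\frac12r_1+\frac14(r_1+r_2)$ subject to

$$r_1+r_2\le2\log(13/9),\qquad0\le r_1,r_2\le\log2.$$

Its unique solution is $\acute{\mathbf r}=(\log2,\ \log(169/162))^\top$, and $\mathbf w^\top\acute{\mathbf r}<0.531$.

If a listed box contains $\acute{\mathbf r}$, then by uniqueness the selected box contains it, and so does one of the two retained parts. By induction, every iteration uses this same $\acute{\mathbf r}$ in (9).

Let $\delta>0$ be the value of (9). At a maximizer both ratios equal $\delta$, since otherwise slightly lowering the power of the user with the larger ratio would raise the minimum. Also $p_1+p_2=1$, since scaling up $\mathbf p$ raises both rates. Along this segment $R_1$ increases and $R_2$ decreases with $p_1$. At $p_1=0.95$ the two ratios are

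$$\frac{\log(157/81)}{\log2}<0.955,\qquad\frac{\log(103/99)}{\log(169/162)}<0.955.$$

Hence $\delta<0.955$. Every iterate equals $\delta\acute{\mathbf r}$, whose objective value is below $0.955\cdot0.531<0.508$, whereas the optimum exceeds $0.519$. ∎

## VII. Conclusion

The reformulation of Zheng and Tan amounts to replacing the noise $\mathbf v$ by $N(\mathbf p)\mathbf v$. This makes the constraints invariant under scaling, and normalizing $N(\mathbf p)=1$ returns a feasible power. Spectral theory is needed only afterwards, to eliminate $\mathbf q$ and reach the convex problems.

## Appendix

Throughout, $\boldsymbol\Gamma=\operatorname{diag}(e^{\mathbf r}-\mathbf 1)$, which is nonnegative because $\mathbf r\ge\mathbf 0$.

### A. Proof of Theorem 1

Cancelling $\mathbf C_j\mathbf q$ turns the $j$th constraint of (7) into $\mathbf C_j\boldsymbol\Gamma\mathbf q\le\mathbf q$. By (6) and $\mathbf v>\mathbf 0$, all the constraints together are equivalent to

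$$\mathbf F\boldsymbol\Gamma\mathbf q+N(\boldsymbol\Gamma\mathbf q)\,\mathbf v\le\mathbf q.\tag{10}$$

Suppose $\mathbf 0\le\mathbf r\le\mathbf R(\mathbf p)$ with $\mathbf p$ feasible, and take $\mathbf q=\mathbf F\mathbf p+\mathbf v>\mathbf 0$. Then $\boldsymbol\Gamma\mathbf q\le\mathbf p$ by (1), so the left side of (10) is at most $\mathbf F\mathbf p+\mathbf v=\mathbf q$.

Conversely, suppose $\mathbf r\ge\mathbf 0$ and $\mathbf q>\mathbf 0$ satisfy (10). Since $\mathbf 0\in\mathcal R$, we may assume $\mathbf r\ne\mathbf 0$, so that $N(\boldsymbol\Gamma\mathbf q)>0$. As (10) is homogeneous in $\mathbf q$, we may rescale $\mathbf q$ so that $\mathbf p=\boldsymbol\Gamma\mathbf q$ has $N(\mathbf p)=1$. Then $\mathbf p$ is feasible, and (10) reads $\mathbf F\mathbf p+\mathbf v\le\mathbf q$. Hence

$$\mathsf{SINR}_l(\mathbf p)\ge p_l/q_l=e^{r_l}-1\quad\text{for all }l,$$

that is, $\mathbf R(\mathbf p)\ge\mathbf r$. This proves the equivalence, and with it the equality of the optimal values.

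For the recovery statements, note that $\mathbf r^\star\ne\mathbf 0$. The converse just proved shows that $\mathbf p^\star/N(\mathbf p^\star)$ is feasible with rates at least $\mathbf r^\star$, so it is optimal. If $\mathbf q^\star=\mathbf F\mathbf p^\star+\mathbf v$, then (10) gives $N(\mathbf p^\star)\le1$ and (1) gives $\mathbf R(\mathbf p^\star)=\mathbf r^\star$, so $\mathbf p^\star$ is optimal. Finally, any solution $\mathbf p$ of (5) arises from the solution $(\mathbf R(\mathbf p),\mathbf F\mathbf p+\mathbf v)$ of (7). ∎

*Remark 2:* If some user's power is unconstrained, (5) and (7) still have the same supremum. The only new case in the converse is $N(\mathbf p)=0$ for $\mathbf p=\boldsymbol\Gamma\mathbf q$. Then $t\mathbf p$ is feasible for all $t>0$, and (10) gives $\mathsf{SINR}_l(t\mathbf p)\ge p_l/(q_l+v_l/t)$, which tends to $e^{r_l}-1$ as $t\to\infty$.

### B. Proof of Corollary 1

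We use the following part of the Perron-Frobenius theorem [13, Theorems 8.3.1 and 8.4.4]. A nonnegative square matrix has a nonzero nonnegative eigenvector for its spectral radius, and a positive one if the matrix is irreducible.

(a) Let $\mathbf r\in\mathcal R$ and fix $j$. By Theorem 1, there is $\mathbf q>\mathbf 0$ with $\mathbf C_j\boldsymbol\Gamma\mathbf q\le\mathbf q$. Let $\mathbf x\ge\mathbf 0$ be an eigenvector of $\mathbf A_j(\mathbf I+\boldsymbol\Gamma)$ for its spectral radius $\lambda$, scaled so that $\mathbf x\le\mathbf q$ with equality in some entry. Then

$$\lambda(\mathbf I+\mathbf C_j)\mathbf x=(\mathbf I+\mathbf C_j)\mathbf A_j(\mathbf I+\boldsymbol\Gamma)\mathbf x\le\mathbf C_j\mathbf x+\mathbf C_j\boldsymbol\Gamma\mathbf x\le\mathbf C_j\mathbf x+\mathbf q.$$

In an entry where $x_l=q_l$, this reads $\lambda s\le s$ with $s=q_l+(\mathbf C_j\mathbf x)_l>0$. Hence $\lambda\le1$.

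(b) One inclusion follows from (a). For the other, let $\mathbf r\ne\mathbf 0$ be feasible for (8). Each matrix $\widetilde{\mathbf C}_j(\mathbf I+\boldsymbol\Gamma)$ is irreducible, so it has a Perron vector $\mathbf x_j>\mathbf 0$, and $\widetilde{\mathbf C}_j(\mathbf I+\boldsymbol\Gamma)\mathbf x_j\le\mathbf x_j$. Multiplying by the nonnegative matrix $\mathbf I+\mathbf C_j$ and cancelling $\mathbf C_j\mathbf x_j$ gives

$$\mathbf F\boldsymbol\Gamma\mathbf x_j+(\mathbf c_j^\top\boldsymbol\Gamma\mathbf x_j)\,\mathbf v\le\mathbf x_j.\tag{11}$$

We merge these vectors by an entrywise minimum, a familiar device in power control (cf. [14]). The set $J=\{j:\mathbf c_j^\top\boldsymbol\Gamma\ne\mathbf 0^\top\}$ is nonempty because $N(\boldsymbol\Gamma\mathbf 1)>0$. For $j\in J$, scale $\mathbf x_j$ so that $\mathbf c_j^\top\boldsymbol\Gamma\mathbf x_j=1$, and put

$$\mathbf q=\min_{j\in J}\mathbf x_j>\mathbf 0,\qquad\mathbf p=\boldsymbol\Gamma\mathbf q.$$

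Then $\mathbf c_j^\top\mathbf p\le1$ for $j\in J$ and $\mathbf c_j^\top\mathbf p=0$ otherwise, so $\mathbf p$ is feasible. By (11), $\mathbf F\mathbf p+\mathbf v\le\mathbf F\boldsymbol\Gamma\mathbf x_j+\mathbf v\le\mathbf x_j$ for every $j\in J$. Thus $\mathbf F\mathbf p+\mathbf v\le\mathbf q$, and $\mathbf R(\mathbf p)\ge\mathbf r$ as in Appendix A. ∎

### C. Proof of Proposition 2

A box in the nonnegative orthant meets $\mathcal R$ if and only if its lower corner lies in $\mathcal R$. The listed boxes therefore always cover $\mathcal R$, so the selected bound $u(\mathcal B)$ is at least the optimal value. Any returned point is thus $\epsilon$-optimal.

Since $\mathbf 1^\top\mathbf w=1$, the gap in Step 2 is at most the length of the longest edge of $\mathcal B$. Hence only boxes with an edge longer than $\epsilon$ are split. Any $L$ successive bisections at least halve the longest edge, so there are finitely many such boxes. ∎
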